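\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Submartingale Proof of a Corrected Maximum Principle for Control Systems Driven by Mixed Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, without Malliavin calculus, of the maximum principle of Han and Li for systems driven by a fractional Brownian motion with $H>1/2$ and its underlying Brownian motion. Optimality makes the conditional first variation of the cost a submartingale, and a submartingale has no fractional part. We obtain a variational inequality for every convex control domain, and the equality of Han and Li wherever the optimal control is interior, with its Malliavin term equal to zero. We make explicit two assumptions that the original argument uses tacitly: path regularity of the controls entering the fractional integral, and integrability sufficient to define the adjoint process and to differentiate the expected cost. Examples show that the equality can fail at the boundary, or without the integrability. We verify the integrability in the linear quadratic case under a moment condition.

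\medskip
\noindent\textbf{Keywords:} maximum principle, mixed fractional Brownian motion, backward stochastic differential equation, Doob--Meyer decomposition

\noindent\textbf{MSC Classification:} 60G22, 60H10, 93E20
\end{abstract}

\section{Introduction}

Fix $H\in(1/2,1)$. An $m$-dimensional fractional Brownian motion $B^H$ on $[0,T]$ has independent, continuous, centered Gaussian components with covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

Pathwise equations driven by $B^H$ are treated in \cite{NR}, and equations with an additional It\^o term in \cite{GN,MS,SEE}. Hu and Zhou \cite{HZ} study the control of linear systems. Han, Hu and Song \cite{HHS} prove a maximum principle for nonlinear systems, whose adjoint equation is a backward stochastic differential equation (BSDE) with both kinds of noise. Sun \cite{Sun} allows nonconvex control domains. More recently, Han, Hu and Li \cite{HHL} develop dynamic programming, and Friz et al.\ \cite{FHTZ} prove maximum principles with a deterministic rough driver. In these last two works the control does not enter the fractional or rough coefficient.

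The underlying Brownian motion $B$ is related to $B^H$ by
\begin{equation}\label{kernel}
B^H_j(t)=\int_0^tZ_H(t,s)\,dB_j(s),\qquad
Z_H(t,s)=\Big(H-\frac12\Big)\kappa_H\int_s^t\Big(\frac rs\Big)^{H-\frac12}(r-s)^{H-\frac32}dr,
\end{equation}
where $\kappa_H>0$ is a normalizing constant. Han and Li \cite{HL} consider the system
\begin{equation}\label{state}
dX=b(t,X,u)\,dt+\sigma(t,X,u)\,dB+\gamma(t,X,u)\circ dB^H,\qquad X(0)=x_0,
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(t,X(t),u(t))\,dt+g(X(T))\Big].
\end{equation}
Their main result \cite[Theorem 3]{HL} states that an optimal pair and the solution $(p,q)$ of the adjoint BSDE satisfy
\begin{equation}\label{HL}
b_u^\top p+\sum_{j=1}^m\sigma_u^{j\top}q_j+f_u+\sum_{j=1}^m\mathbb D_t^{H,j}\big[\gamma_u^{j\top}p\big]=0,
\end{equation}
where $\mathbb D^{H,j}_t$ is a fractional Malliavin derivative. Their argument uses a density lemma based on the fractional Clark formula, fractional Sobolev estimates with a singular Gronwall lemma, interchanges of anticipating integrals, and two Malliavin duality formulas.

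The proof given here needs none of these. Let $y$ be the first variation of the state in the direction $v=w-u^*$, where $w$ is a point of the control domain. Optimality says that
\[
p(t)\cdot y(t)+\int_0^t(f_x\cdot y+f_u\cdot v)\,ds
\]
is a submartingale. Hence its $dB^H$ coefficient is zero and its $dt$ coefficient is nonnegative. The first fact makes the last sum in \eqref{HL} vanish. The second makes the rest of \eqref{HL} vanish at interior points. The state is differentiated by means of one contraction estimate. We work in all dimensions and assume no more smoothness of the data than \cite{HL} does.

The statement printed in \cite{HL} is not true literally, and our Theorem \ref{main} corrects it in three ways.
\begin{enumerate}
\item The coordinates of the control that enter $\gamma$ have finite $\rho$-variation for some $\rho<1/(1-H)$. This gives a meaning to the pathwise integral, and is weaker than the H\"older condition in \cite{HHS}.
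\item We state as an assumption, (H3), that the expectation defining $p$ exists and that the difference quotients of the cost are uniformly integrable. Both are used in \cite{HL}, the second through dominated convergence. Example \ref{ex} shows that \eqref{HL} is false without (H3), even for bounded smooth costs and unconstrained controls.
\item On the boundary of the control domain, where \eqref{HL} can fail, a variational inequality replaces it.
\end{enumerate}

Several ideas come from earlier work. The construction of $p$ from the fundamental matrix is classical, and is the one used in \cite{HHS,HL}. Localization by a H\"older norm of $B^H$ appears in \cite{MS,SEE,HL}, and variation estimates for linearized equations in \cite{FHTZ}. Test directions like ours are used in \cite{MOZ}, and supermartingale forms of first-order conditions are familiar in portfolio theory, see \cite{EM}. The separation of $dt$ and $dB^H$ terms goes back to \cite[Lemma 5.6]{HHS}; see also \cite[Theorem 3.3]{HHL}. Our Lemma \ref{sub} is a one-sided version of it, which needs no Malliavin regularity. Its proof is in the spirit of \cite{FS} and of the fact that $B^H$ is not a semimartingale \cite{Rogers}. Our contribution is the reduction of the maximum principle to that lemma.

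Section 2 recalls two classical inequalities and proves two lemmas on mixed integrals. Section 3 proves the maximum principle and then gives the counterexamples. Section 4 verifies (H3) for a class of problems that includes linear quadratic ones.

\section{Preliminaries}

Let $(\F_t)$ be the augmented filtration of $B$. It is also that of $B^H$ \cite[Section 5.1]{Nualart}. About $\mathbb D_t^{H,j}$ we need only that it maps the zero random variable to zero.

Fix $2<\rho<1/(1-H)$ and $1-1/\rho<\eta<H$, so that $\eta>1/2$. Let $\Gamma_t$ be the $\eta$-H\"older constant of $B^H$ on $[0,t]$, which is a.s.\ finite. For a path $z$ on an interval $I$ put
\[
V_\rho(z;I)=\sup_{t_0<\dots<t_n\text{ in }I}\Big(\sum_i|z(t_{i+1})-z(t_i)|^\rho\Big)^{1/\rho},\qquad
\|z\|_I=\sup_I|z|+V_\rho(z;I),
\]
and $\|z\|_t=\|z\|_{[0,t]}$. This norm is submultiplicative, $V_\rho^\rho$ is superadditive in $I$, and $t\mapsto\|z\|_t$ is continuous when $z$ is continuous with finite norm \cite[Chapter 5]{FV}. Let $\mathcal V$ be the space of continuous adapted processes with $\|z\|_T<\infty$ a.s.

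The integral $\circ\,dB^H$ is the pathwise Riemann--Stieltjes integral, as in \cite{HHS}. Young's inequality \cite{Young} states that, if $\rho'\ge1$, $1/\rho'+\eta>1$ and $h$ has finite $\rho'$-variation, then the integral exists and
\begin{equation}\label{young}
\Big|\int_s^th\circ dB_j^H-h(s)\big(B^H_j(t)-B^H_j(s)\big)\Big|\le C\,\Gamma_t\,(t-s)^\eta\,V_{\rho'}(h;[s,t]).
\end{equation}
So the indefinite integral is $\eta$-H\"older, and
\begin{equation}\label{young2}
\Big\|\int_s^\cdot h\circ dB^H_j\Big\|_{[s,t]}\le C\,\Gamma_t\,(t-s)^\eta\Big(\sup_{[s,t]}|h|+V_{\rho'}(h;[s,t])\Big).
\end{equation}
L\'epingle's inequality (\cite{Lep}, \cite[Chapter 14]{FV}) states that, for $\rho>2$ and progressive $h$,
\begin{equation}\label{lep}
\E\Big\|\int_s^\cdot h\,dB_j\Big\|_{[s,t]}^4\le C\,\E\Big(\int_s^t|h(r)|^2dr\Big)^2.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{lep} also holds with $dr$ in place of $dB_j$.

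Write $W=(t,B,B^H)$. For $h=(h^0,\dots,h^{2m})$ put
\[
h\,dW=h^0dt+\sum_{j=1}^mh^jdB_j+\sum_{j=1}^mh^{m+j}\circ dB^H_j,\qquad h^H=(h^{m+1},\dots,h^{2m}).
\]
Integrands are progressive, and a.s.\ $h^0\in L^1$, $h^1,\dots,h^m\in L^2$, and $h^H$ is right-continuous with $\|h^H\|_T<\infty$. Their integrals belong to $\mathcal V$. If $dz=h\,dW$ and $d\tilde z=\tilde h\,dW$, the usual product rule holds:
\begin{equation}\label{prod}
d(z\tilde z)=z\,d\tilde z+(dz)\,\tilde z+\sum_{j=1}^mh^j\tilde h^j\,dt.
\end{equation}
It follows by summation by parts, because $\eta$-H\"older paths have zero quadratic variation.

\begin{lemma}\label{lin}
Let $A$ be a bounded matrix-valued integrand and let $h\in\mathcal V$. Then
\begin{equation}\label{lineq}
z=h+\int_0^\cdot Az\,dW
\end{equation}
has a unique solution in $\mathcal V$. If $\tau\le T$ is a stopping time and $\Gamma_t\|A^H\|_t\le R$ for all $t<\tau$, then
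\[
\E\|z\|_\tau^4\le e^{C(1+R^{1/\eta})}\,\E\|h\|_\tau^4,
\]
where $C$ depends on $A$ only through its bound, and not on $h$, $\tau$ or $R$.
\end{lemma}

\begin{proof}
Suppose first that $\beta=(\E\|h\|_\tau^4)^{1/4}<\infty$, and consider \eqref{lineq} stopped at $\tau$. On $I=[a,a+\delta]$ use the Banach space of continuous adapted processes with norm $[z]_I=(\E\|z\|_I^4)^{1/4}$. By \eqref{young2} and \eqref{lep},
\[
\Big[\int_{a\wedge\tau}^{\cdot\wedge\tau}Az\,dW\Big]_I\le C(\delta^{1/2}+R\delta^\eta)\,[z]_I.
\]
Divide $[0,T]$ into at most $C(1+R^{1/\eta})$ equal intervals $I_i$ for which this factor is at most $1/2$. The contraction principle solves the stopped equation uniquely on each interval in turn, with $[z]_{I_1}\le2\beta$ and $[z]_{I_i}\le2[z]_{I_{i-1}}+4\beta$. Summing over $i$ gives the estimate for this solution.

In general, stop when $\Gamma_t\|A^H\|_t+\|h\|_t$ first exceeds $n$. These times equal $T$ for large $n$, and the stopped solutions are consistent, so they define a solution in $\mathcal V$. Uniqueness in $\mathcal V$, for the stopped or the unstopped equation, follows by also stopping when the norm of either of two solutions exceeds $n$.
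\end{proof}

The next lemma takes the place of the Malliavin calculus.

\begin{lemma}\label{sub}
Let $dS=a\,dt+\nu\cdot dB+c\circ dB^H$ and $S(0)=0$, where $(a,\nu,c)$ is an integrand. If $S$ is a submartingale, then almost surely $c(t)=0$ for all $t<T$ and $a(t)\ge0$ for almost all $t$.
\end{lemma}

\begin{proof}
By the Doob--Meyer theorem \cite[Section 1.4]{KS} and localization, $S=M+U$, where $M$ is a continuous local martingale, $U$ is continuous and nondecreasing, and both start at $0$. The local martingale
\[
M-\int_0^\cdot\nu\cdot dB=\int_0^\cdot a\,dt+\int_0^\cdot c\circ dB^H-U
\]
has zero quadratic variation, so it vanishes. Thus $\int_0^\cdot c\circ dB^H=U-\int_0^\cdot a\,dt$ has finite variation.

Fix a path. At almost every $t$, both this integral and the nondecreasing function $V_\rho(c;[0,\cdot])^\rho$ are differentiable. At such $t$, superadditivity gives $V_\rho(c;[t,t+\delta])=O(\delta^{1/\rho})$. Since $1/\rho+\eta>1$, \eqref{young} yields $c(t)\cdot(B^H(t+\delta)-B^H(t))=O(\delta)$. By Fubini's theorem, for almost every $t$,
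\[
\zeta_n:=n^H\,c(t)\cdot\big(B^H(t+1/n)-B^H(t)\big)\longrightarrow0\quad\text{a.s.}
\]
By \eqref{kernel}, $Z_H(r,s)\ge\kappa_H(r-s)^{H-1/2}$. So, given $\F_t$, the variable $\zeta_n$ is Gaussian with variance
\[
|c(t)|^2n^{2H}\int_t^{t+1/n}Z_H(t+1/n,s)^2ds\ge\frac{\kappa_H^2}{2H}|c(t)|^2.
\]
Therefore $1=\lim_n|\E[e^{i\zeta_n}\mid\F_t]|\le\exp(-\kappa_H^2|c(t)|^2/(4H))$, and $c(t)=0$ a.s. Right-continuity gives $c=0$ on $[0,T)$. Then $\int_0^\cdot a\,dt=U$ is nondecreasing.
\end{proof}

\section{The Maximum Principle}

We consider \eqref{state}--\eqref{cost} with states in $\R^d$ and controls in a convex set $\mathbf D\subset\R^k$. All the data are measurable, and $f,g$ are differentiable in $(x,u)$. Let $\sigma^j,\gamma^j$ be the columns of $\sigma,\gamma$, and put $l=(b,\sigma,\gamma)$, so that $dX=l(t,X,u)\,dW$. The following assumptions are those of \cite{HL}, with (H2) slightly weakened.
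\begin{enumerate}
\item[(H1)] The derivatives $l_x,l_u$ exist, are bounded, and are Lipschitz in $(x,u)$ uniformly in $t$.
\item[(H2)] For some $\lambda>1-H$, the functions $\gamma(\cdot,0,0)$, $\gamma_x$ and $\gamma_u$ are $\lambda$-H\"older in $t$, uniformly in $(x,u)$.
\end{enumerate}

Let $\hat u$ denote the coordinates of $u$ on which $\gamma$ depends; there may be none. The admissible class $\mathbb U$ consists of the progressive $\mathbf D$-valued processes with $\E\int_0^T|u|^4dt<\infty$ for which $\hat u$ has finite $\rho$-variation for some $\rho<1/(1-H)$. Such a path has countably many discontinuities, and its values there affect no integral, so we take $\hat u$ right-continuous. As in \cite{HL}, it is part of the formulation that each admissible control has a state process. One may also require, as \cite{HL} does, that $u(t)$ and its Malliavin derivatives up to order two be square integrable. Everything below holds with or without that requirement.

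Let $(u^*,X^*)$ be an optimal pair with finite cost. Derivatives of $l$ and $f$ written without arguments are evaluated at $(t,X^*(t),u^*(t))$, and $g_x=g_x(X^*(T))$. Choose $\rho$ in Section 2 so large that $\rho>1/\lambda$ and $\|\hat u^*\|_T<\infty$. Then (H1) and (H2) give, for paths $x$ and $u$,
\begin{equation}\label{comp}
\|\varphi(\cdot,x,u)\|_t\le C(1+\|x\|_t+\|\hat u\|_t),\qquad\varphi=\gamma,\gamma_x,\gamma_u.
\end{equation}

A \emph{test direction} is a process
\[
v=F\,\one_{[s,t)}\,(w-u^*),\qquad0\le s<t\le T,\quad w\in\mathbf D,
\]
where $F$ is a $[0,1]$-valued $C_b^\infty$ function of finitely many values of $B^H$ on $[0,s]$. For $0<\eps<1$ the control $u^\eps=u^*+\eps v$ is admissible, by convexity and, for the Malliavin requirement, by the Leibniz rule. Let $X^\eps$ be its state. By Lemma \ref{lin}, the variation equation
\begin{equation}\label{var}
dy=(l_xy+l_uv)\,dW,\qquad y(0)=0,
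\end{equation}
has a unique solution in $\mathcal V$.

\begin{lemma}\label{diff}
Let {\rm(H1)} and {\rm(H2)} hold, let $v$ be a test direction, and put $z^\eps=(X^\eps-X^*)/\eps-y$. Then $\|z^\eps\|_T\to0$ in probability as $\eps\to0$.
\end{lemma}

\begin{proof}
Adding and subtracting $l(t,X^*+\eps y,u^\eps)$ gives $dz^\eps=(A_\eps z^\eps+r_\eps)\,dW$, where
\begin{align*}
A_\eps&=\int_0^1l_x(t,X^*+\eps y+\theta\eps z^\eps,u^\eps)\,d\theta,\\
r_\eps&=\int_0^1\big[l_{(x,u)}(t,X^*+\theta\eps y,u^*+\theta\eps v)-l_{(x,u)}(t,X^*,u^*)\big]\binom{y}{v}\,d\theta.
\end{align*}
Let $\tau_R$ be the first time that
\[
\Gamma_t+\|X^*\|_t+\|y\|_t+\|\hat u^*\|_t+\|\hat v\|_t+\int_0^t|v|^4ds
\]
exceeds $R$, or $T$ if there is none. Put $\tau=\tau_R\wedge\inf\{t:\|z^\eps\|_t\ge1\}$. Below, $C_R$ is deterministic and independent of $\eps$.

By \eqref{comp}, $\|A_\eps^H\|_t+\|r_\eps^H\|_t\le C_R$ for $t<\tau$. By (H1), $|r_\eps|\le C\eps(|y|+|v|)^2$, and the same holds for $r^H_\eps$ with $\hat v$ in place of $v$. So $\int_0^\tau|r_\eps|^2dt\le C_R\eps^2$, and $|r_\eps^H|\le C_R\eps$ on $[0,\tau)$. Take $\rho'>\rho$ with $1/\rho'+\eta>1$ and put $\alpha=1-\rho/\rho'$. For $t<\tau$,
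\[
V_{\rho'}(r_\eps^H;[0,t])\le\Big(2\sup_{[0,t]}|r^H_\eps|\Big)^\alpha\,V_\rho(r_\eps^H;[0,t])^{1-\alpha}\le C_R\eps^\alpha.
\]
Lemma \ref{lin}, followed by \eqref{young2} and \eqref{lep}, now gives
\[
\E\|z^\eps\|_\tau^4\le C_R\,\E\Big\|\int_0^\cdot r_\eps\,dW\Big\|_\tau^4\le C_R\eps^{4\alpha}.
\]
If $\tau<\tau_R$ then $\|z^\eps\|_\tau=1$. Hence, for $0<\delta<1$,
\[
P(\|z^\eps\|_T>\delta)\le P(\tau_R<T)+C_R\delta^{-4}\eps^{4\alpha}.
\]
Let $\eps\to0$ and then $R\to\infty$.
\end{proof}

Lemma \ref{lin} also provides matrix processes $\Phi$ and $\Psi$ with
\begin{equation}\label{flow}
d\Phi=l_x\Phi\,dW,\qquad d\Psi=-\Psi l_x\,dW+\Psi\sum_{j=1}^m(\sigma_x^j)^2dt,\qquad\Phi(0)=\Psi(0)=I.
\end{equation}
By \eqref{prod}, $d(\Psi\Phi)=0$, so $\Psi=\Phi^{-1}$. We can now state the integrability assumption.
\begin{enumerate}
\item[(H3)] (a) $\E\big[|\Phi(T)^\top g_x|+\int_0^T|\Phi^\top f_x|\,dt\big]<\infty$.

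(b) For each test direction, along some sequence $\eps\downarrow0$, the quotients
\[
\frac{f(t,X^\eps,u^\eps)-f(t,X^*,u^*)}{\eps},\qquad\frac{g(X^\eps(T))-g(X^*(T))}{\eps}
\]
are uniformly integrable on $[0,T]\times\Omega$ and on $\Omega$, respectively.
\end{enumerate}
Part (a) allows us to define the adjoint process by the same formula as in \cite{HL}:
\begin{equation}\label{p}
p(t)=\Psi(t)^\top\E[\Xi(t)\mid\F_t],\qquad\Xi(t)=\Phi(T)^\top g_x+\int_t^T\Phi^\top f_x\,ds.
\end{equation}
We take its continuous version.

\begin{theorem}\label{submart}
Let {\rm(H1)--(H3)} hold. Let $w\in\mathbf D$, and let $y$ solve \eqref{var} with $v=w-u^*$. Then
\[
S(t)=p(t)\cdot y(t)+\int_0^t(f_x\cdot y+f_u\cdot v)\,ds
\]
is a submartingale.
\end{theorem}

\begin{proof}
For a test direction $v'$ with variation $y'$, put
\[
\Lambda(v')=g_x\cdot y'(T)+\int_0^T(f_x\cdot y'+f_u\cdot v')\,dt.
\]
By Lemma \ref{diff}, the quotients in (H3)(b) converge almost everywhere, along a subsequence, to $f_x\cdot y'+f_u\cdot v'$ and $g_x\cdot y'(T)$. By Vitali's theorem they converge in $L^1$. So $\Lambda(v')$ is integrable, and optimality gives
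\begin{equation}\label{first}
\E\Lambda(v')=\lim\frac{J(u^*+\eps v')-J(u^*)}{\eps}\ge0.
\end{equation}

The variation in the direction $\one_{[0,t)}v$ equals $y$ up to time $t$ and $\Phi(\cdot)\Psi(t)y(t)$ afterwards, by uniqueness. Thus
\[
\Lambda_t:=\Lambda(\one_{[0,t)}v)=\Xi(t)\cdot\Psi(t)y(t)+\int_0^t(f_x\cdot y+f_u\cdot v)\,ds.
\]
Here $\Lambda_t$ and $\Xi(t)$ are integrable and everything else is $\F_t$-measurable. Hence $S(t)=\E[\Lambda_t\mid\F_t]$.

Let $s<t$ and let $F$ be as in the definition of a test direction. Since \eqref{var} is linear and $F$ is $\F_s$-measurable, $\Lambda(F\one_{[s,t)}v)=F(\Lambda_t-\Lambda_s)$. By \eqref{first},
\[
\E\big[F(S(t)-S(s))\big]=\E\big[F(\Lambda_t-\Lambda_s)\big]\ge0.
\]
The indicator of any event in $\F_s$ is an almost sure limit of such $F$, and the theorem follows.
\end{proof}

By martingale representation, $\E[\Xi(0)\mid\F_t]=\E\Xi(0)+\sum_j\int_0^t\mu_j\,dB_j$, with $\int_0^T|\mu_j|^2dt<\infty$ a.s. Define
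\begin{equation}\label{q}
q_j=\Psi^\top\mu_j-\sigma_x^{j\top}p.
\end{equation}

\begin{theorem}\label{adjoint}
Under {\rm(H1)}, {\rm(H2)} and {\rm(H3)(a)}, the pair $(p,q)$ solves the BSDE
\begin{equation}\label{bsde}
\left\{\begin{aligned}
-dp&=\Big(b_x^\top p+\sum_{j=1}^m\sigma_x^{j\top}q_j+f_x\Big)dt+\sum_{j=1}^m\gamma_x^{j\top}p\circ dB_j^H-\sum_{j=1}^mq_j\,dB_j,\\
p(T)&=g_x(X^*(T)).
\end{aligned}\right.
\end{equation}
\end{theorem}

\begin{proof}
The process $\E[\Xi(t)\mid\F_t]$ has differential $\sum_j\mu_jdB_j-\Phi^\top f_x\,dt$. So \eqref{prod} and \eqref{flow} give
\[
dp=-l_x^\top p\,dW-f_x\,dt+\sum_{j=1}^m\Big((\sigma_x^{j\top})^2p\,dt+\Psi^\top\mu_j\,dB_j-\sigma_x^{j\top}\Psi^\top\mu_j\,dt\Big).
\]
Substitute $\Psi^\top\mu_j=q_j+\sigma_x^{j\top}p$. The terminal value is read off from \eqref{p}.
\end{proof}

We come to the maximum principle. Write $\mathcal H_u=b_u^\top p+\sum_j\sigma_u^{j\top}q_j+f_u$.

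\begin{theorem}\label{main}
Let $(u^*,X^*)$ be an optimal pair for $\mathbb U$, and let {\rm(H1)--(H3)} hold. Then $(p,q)$ solves \eqref{bsde}, and for almost every $(t,\omega)$,
\begin{equation}\label{vi}
\mathcal H_u\cdot(w-u^*)\ge0,\qquad(\gamma_u^{j\top}p)\cdot(w-u^*)=0\qquad\text{for all }w\in\mathbf D,\ 1\le j\le m.
\end{equation}
If $\mathbf D$ has nonempty interior, then almost surely $\gamma_u^{j\top}p=0$ on $[0,T)$ for every $j$, and
\[
b_u^\top p+\sum_{j=1}^m\sigma_u^{j\top}q_j+f_u+\sum_{j=1}^m\mathbb D_t^{H,j}\big[\gamma_u^{j\top}p\big]=0
\]
almost everywhere on $\{u^*\in\operatorname{int}\mathbf D\}$. In particular, this equality holds almost everywhere when $\mathbf D=\R^k$ or $\mathbf D$ is open.
\end{theorem}

\begin{proof}
Fix $w\in\mathbf D$ and take $v,y,S$ as in Theorem \ref{submart}. Apply \eqref{prod} to $p\cdot y$, using \eqref{var} and \eqref{bsde}. In $dS$, all the $dt$ and $dB^H$ terms containing $y$ cancel, and
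\[
dS=\mathcal H_u\cdot v\,dt+\sum_{j=1}^m\big(q_j\cdot y+p\cdot(\sigma_x^jy+\sigma_u^jv)\big)dB_j+\sum_{j=1}^m(\gamma_u^{j\top}p)\cdot v\circ dB_j^H.
\]
The last coefficients involve $v$ only through $\hat v$, so they are right-continuous and of finite $\rho$-variation. Theorem \ref{submart} and Lemma \ref{sub} give \eqref{vi} for this $w$. It then holds simultaneously on a countable dense subset of $\mathbf D$, and by continuity on $\mathbf D$.

Suppose that $\mathbf D$ has nonempty interior. An affine function that vanishes on $\mathbf D$ is zero, so $\gamma_u^{j\top}p=0$ almost everywhere, and on all of $[0,T)$ by right-continuity. For each $t<T$ its Malliavin derivative therefore exists and is zero. Where $u^*$ is interior, the inequality in \eqref{vi} forces $\mathcal H_u=0$.
\end{proof}

This completes the proof. The rest of the paper discusses the statement and its assumptions.

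\begin{remark}
In \cite{HL}, $q_j$ is defined with $\E[D_t^j\Xi(t)\mid\F_t]$ in place of $\mu_j(t)$, where $D^j$ is the Malliavin derivative with respect to $B_j$. Under the Malliavin differentiability which that definition requires, the two agree by the Clark--Ocone formula.
\end{remark}

\begin{remark}
The equality can fail on the boundary. For $\mathbf D=[0,1]$, $b=\sigma=\gamma=g=0$ and $f=u$, the optimal control is $u^*=0$ and the left side of \eqref{HL} equals $1$.
\end{remark}

The next example shows that (H3)(b) cannot be dropped, nor replaced by boundedness of $f,g$ and their derivatives. It uses the known possibility of arbitrage by fast trading against $B^H$ \cite{Rogers,Cher}.

\begin{example}\label{ex}
Let $T=4$, $d=2$, $k=m=1$ and $\mathbf D=\R$. Choose smooth functions $\chi,\theta,\psi$ as follows. The function $\chi\ge0$ is supported in $[0,1]$ and $\int\chi^2=1$. The function $\theta$ is $0$ on $[0,2]$ and $1$ on $[3,4]$. The function $\psi$ takes values in $[0,1]$, and is $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Consider
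\begin{align*}
dX_1&=\chi(t)^2\sin^2u\,dt+\theta(t)\sin X_1\sin u\circ dB^H,&X_1(0)&=0,\\
dX_2&=\chi(t-1)X_2\,dB+\theta(t)\sin u\circ dB^H,&X_2(0)&=-1,
\end{align*}
with $f=\chi(t)\sin u$ and $g=K(1-\cos x_1+\psi(x_2))$. Assumptions (H1) and (H2) hold.

\emph{For large $K$, every control has $J\ge0$.} Put $\xi=X_1(1)\in[0,1]$. By the Cauchy--Schwarz inequality the running cost is at least $-\sqrt\xi$. The variable $Y=-X_2(2)$ is lognormal and independent of $\F_1$. On $[2,4]$ we have $dX_1=\sin X_1\,dX_2$, so
\[
X_1(4)=2\arctan\big(e^{X_2(4)+Y}\tan(\xi/2)\big).
\]
Suppose that $\xi>0$ and $Y\ge1+\log(2/\xi)$. Then either $X_2(4)\le-1$ or $X_1(4)\in[\pi/2,\pi)$, and in both cases $g(X(4))\ge K$. A lognormal tail is heavier than any exponential tail, so there is $c>0$ with $P(Y\ge1+\log(2/x))\ge c\sqrt x$ for $0<x\le1$. With $K=1/c$ we get $\E g(X(4))\ge\E\sqrt\xi$, and $J\ge0$.

\emph{Some admissible control has $J=0$.} Put $t_n=4-1/n$ and divide $[t_n,t_{n+1})$ into $N_n$ steps of equal length $\delta_n$. On the step starting at $s$, let
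\[
a_n=\tfrac12\sin\big(\delta_n^{-H}(B^H(s)-B^H(s-\delta_n))\big).
\]
Then $G_n=\int_{t_n}^{t_{n+1}}a_n\circ dB^H$ has the law of $\frac12\delta_n^H\sum_{i=1}^{N_n}\zeta_i\sin\zeta_{i-1}$, where $(\zeta_i)$ is the stationary ergodic sequence of unit increments of a fractional Brownian motion. We have $\E[\zeta_1\sin\zeta_0]=(2^{2H-1}-1)e^{-1/2}>0$, and $N_n\delta_n^H\to\infty$ as $N_n\to\infty$. By the ergodic theorem we can choose $N_n$ with $P(G_n<1)\le2^{-n}$. Define $u^*=0$ on $[0,3)\cup\{4\}$ and, recursively,
\[
u^*=\arcsin\big(\psi(nX_2(t_n)-1)\,a_n\big)\quad\text{on }[t_n,t_{n+1}).
\]
Thus $X_2(t_{n+1})=X_2(t_n)+\psi(nX_2(t_n)-1)G_n$. Almost surely $G_n\ge1$ for all large $n$. From then on $X_2(t_n)$ is nondecreasing, and it gains at least $1$ whenever it is nonpositive. So eventually $nX_2(t_n)\ge1$, after which $u^*=0$. Hence $u^*$ is bounded and its paths have finitely many steps. Each $u^*(t)$ is a smooth function of finitely many Wiener integrals, with derivatives of at most exponential growth, so it also meets the Malliavin requirement. Since $X_1\equiv0$ and $X_2(4)>0$, we have $J(u^*)=0$, and $u^*$ is optimal.

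Along this pair $f_x=g_x=0$, so (H3)(a) holds and $p=q=0$. The left side of \eqref{HL} is then $f_u=\chi(t)$, and \eqref{HL} fails on a set of times of positive measure. No other choice of $(p,q)$ helps, because $b_u=\sigma_u=\gamma_u=0$ on $[0,1]$.
\end{example}

\begin{remark}
In this example the direction $v=-\one_{[0,1)}$ has $y=0$. If $z^\eps(T)$ tended to $0$ in $L^1$, we would get $J(u^\eps)/\eps\to-\int\chi<0$, which is impossible. So under (H1) and (H2) alone, Lemma \ref{diff} cannot be improved to the mean square convergence asserted in \cite[Lemma 2]{HL}. The estimate derived there concerns a stopped process.
\end{remark}

\section{Linear quadratic case}

We first verify (H3) when $\gamma$ is affine in $(x,u)$. The coefficients $b$ and $\sigma$ may be nonlinear.

\begin{theorem}\label{check}
Let {\rm(H1)} and {\rm(H2)} hold. Suppose that $\gamma_x,\gamma_u$ depend only on $t$, that $b(\cdot,0,0)$ and $\sigma(\cdot,0,0)$ are bounded, and that $|f_x|+|f_u|+|g_x|\le C(1+|x|+|u|)$ for all $(t,x,u)$. If $\E\|\hat u^*\|_T^4<\infty$, then {\rm(H3)} holds. This moment condition is void when $\gamma$ does not depend on $u$.
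\end{theorem}

\begin{proof}
Let $z$ be $X^*$, a column of $\Phi$, or $\Delta^\eps=(X^\eps-X^*)/\eps$. By the mean value formula, $dz=(Az+r)\,dW$ with $A$ bounded, $A^H=\gamma_x(t)$, and
\[
|r|\le C(1+|u^*|),\qquad\|r^H\|_T\le C(1+\|\hat u^*\|_T),
\]
uniformly in $\eps$. Stop when $\Gamma_t$ exceeds $n\ge1$. Lemma \ref{lin}, \eqref{young2} and \eqref{lep} give $\E[\|z\|_T^4\one_{\{\Gamma_T\le n\}}]\le e^{Cn^{1/\eta}}$. Fernique's theorem gives $P(\Gamma_T\ge n)\le Ce^{-cn^2}$. Since $1/\eta<2$, H\"older's inequality yields
\[
\E\|z\|_T^3\le\sum_{n\ge1}e^{Cn^{1/\eta}}P(\Gamma_T\ge n-1)^{1/4}<\infty,
\]
uniformly in $\eps$. This implies (a). The quotients in (b) are bounded by $C(1+\|X^*\|_T+\|\Delta^\eps\|_T+|u^*|)^2$, without the last term in the case of $g$. So they are bounded in $L^{3/2}$, and (b) follows.
\end{proof}

Now take $d=k=m=1$, $\mathbf D=\R$, and
\begin{gather*}
dX=(AX+\tilde Au)\,dt+(MX+\tilde Mu)\,dB+(NX+\tilde Nu)\circ dB^H,\\
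J(u)=\frac12\E\Big[\int_0^T(QX^2+Ru^2)\,dt+GX(T)^2\Big].
\end{gather*}
The coefficients are deterministic and bounded, $R>0$, and $N,\tilde N$ are H\"older of order greater than $1-H$. Let $u^*$ be optimal, and suppose that $\tilde N\equiv0$ or $\E\|u^*\|_T^4<\infty$. Theorems \ref{main} and \ref{check} give
\[
-dp=(Ap+Mq+QX^*)\,dt+Np\circ dB^H-q\,dB,\qquad p(T)=GX^*(T),
\]
and, almost everywhere,
\[
u^*=-R^{-1}(\tilde Ap+\tilde Mq),\qquad\tilde Np=0.
\]
This is the formula of \cite[Section 4]{HL}, whose additional term $\tilde N(t)\mathbb D_t^H[p(t)]$ vanishes. We assert these relations as necessary conditions, and make no claim that an optimal control exists.

\end{document}
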